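\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}

\title{Selection-free identification of stochastic LPV state-space models from conditionally exciting ergodic signals of unknown law}
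\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a strongly consistent covariance algorithm for minimal stochastic \emph{Linear Parameter-Varying State-Space Affine} (LPV-SSA) representations of known order. The scheduling and the input may be coloured, mutually dependent and generated by nonlinear output feedback. Their law is not known, and no selection of Hankel rows and columns is needed. We assume stationarity, ergodicity, moment bounds, martingale difference noise with constant conditional covariance, and a conditional excitation condition which excludes feedback from unobserved variables. The system matrices converge almost surely to an isomorphic copy of the true ones. The noise model converges to the set of models with the true output covariances. We also prove that, under these assumptions alone, no method can estimate the order consistently or guarantee a rate of convergence.
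\end{abstract}

\noindent\emph{Keywords:} Linear Parameter-Varying systems, stochastic realization, closed-loop identification.

\section{Introduction}

Covariance realization produces \emph{Linear Parameter-Varying} (LPV) state-space models from data without a non-convex search. For affine models with inputs and noise, \citet{MP} combined the correlation analysis of \citet{CTP} with stochastic realization, and proved that the resulting algorithm is consistent (Lemma~6 of their paper). They point out two limitations. The first concerns the signals: the scheduling must be independent and identically distributed (i.i.d.), and the input must be white. The second is that a \emph{selection}, that is, a set of rows and columns on which a Hankel matrix has full rank, must be known or found by exhaustive search.

Both limitations remain in the later work known to us. \citet{Rouphael} obtain a consistent estimate of a minimal innovation form for switched systems, and \citet{Racz} prove a finite-sample bound of order $N^{-1/2}$. Both papers assume i.i.d.\ switching, i.i.d.\ inputs and a valid selection. The subspace methods of \citet{CT} admit general scheduling and feedback. They require the true system to be in innovation form, with a stable predictor in the closed-loop case, and their regressors grow exponentially with the window length. Prediction error methods \citep{Ljung} need a global minimizer. With a Kalman predictor they can also be biased in the setting considered here, see Section~\ref{sec:example}.

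In this paper we remove both limitations. The scheduling and the input may be any stationary ergodic processes which have all moments and are conditionally exciting. Roughly, this means that they cannot be predicted exactly from the observed past, and that the hidden state does not help to predict them. They may have infinite memory and may depend on past outputs through an unknown nonlinear law. For minimal systems of known order with martingale difference noise, we obtain an algorithm which uses no selection and is strongly consistent for the system matrices and the output covariances (Theorem~\ref{thm:main}). If the conditional moments of the signals are known, the matrices converge at rate $N^{-1/2}$ without any mixing condition (Corollary~\ref{cor:rate}). On the whole class, knowledge of the order cannot be dropped and no rate can be added (Theorem~\ref{thm:limits}).

Our hypotheses on the noise and on moments are stronger than the wide-sense hypotheses of \citet{MP}. Remark~\ref{rem:wide} shows that the selection can be removed under their hypotheses too. We estimate a general noise covariance, up to equivalence, in place of an innovation gain. We make no claim that the sample size needed is polynomial in the order.

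Several ingredients come from other fields. Products of one-step weights are used to undo feedback in causal inference \citep{Robins} and, for finite action sets, in learning predictive state representations \citep{Bowling}. Our weights are signed and involve only a conditional moment matrix; they are Riesz representers in the sense of \citet{CNS}. Conditionally centred inputs serve as closed-loop instruments in \citet{DRC}. Random linear combinations of words were used to minimize weighted automata by \citet{Kiefer}, and generic exponential instruments are due to \citet{Bierens}. Quantizing the past is standard in the prediction of ergodic processes \citep{MYA}, where diagonal arguments for impossibility are also classical \citep{Ryabko}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:class} the assumptions. Section~\ref{sec:weights} introduces the weights. Section~\ref{sec:real} recovers the model from exact covariances, and Section~\ref{sec:ident} gives the identification algorithm and the main results. Section~\ref{sec:example} contains an example. The proofs are in the appendix.

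\medskip
\noindent\textbf{Notation.}
Time ranges over $\mathbb{Z}$. We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|$ for the Frobenius norm of a tuple of matrices, and $X^{\dagger}$ for the pseudo-inverse. Let $\Sigma=\{1,\dots,n_\mu\}$. For a word $w=\sigma_1\cdots\sigma_k$ over $\Sigma$, put $A_w=A_{\sigma_k}\cdots A_{\sigma_1}$, with $A_w=I$ for the empty word. For $\xi\in\R^{n_\mu}$, put $A(\xi)=\sum_\sigma\xi_\sigma A_\sigma$ and $C(\xi)=\sum_\sigma\xi_\sigma C_\sigma$.

\section{Problem formulation}\label{sec:problem}

The output $y$, input $u$ and scheduling $\mu$ take values in $\R^{n_y}$, $\R^{n_u}$ and $\R^{n_\mu}$, with $\mu_1\equiv1$. They obey the LPV-SSA representation
\begin{equation}\label{eq:sys}
\col{x(t+1)}{y(t)}=\sum_{\sigma\in\Sigma}\mu_\sigma(t)
\left(\begin{bmatrix}A_\sigma&B_\sigma\\ C_\sigma&D_\sigma\end{bmatrix}\col{x(t)}{u(t)}+e_\sigma(t)\right),
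\end{equation}
where $x(t)\in\R^n$ and $n\ge 1$ is the order. Write $\theta=(A_\sigma,B_\sigma,C_\sigma,D_\sigma)_{\sigma\in\Sigma}$, and let $e(t)$ be the stack of the noise vectors $e_\sigma(t)\in\R^{n+n_y}$. The equations of \citet{MP} are the case $e_1=(K_1v,v)$ and $C_\sigma=0$, $D_\sigma=0$, $e_\sigma=(K_\sigma v,0)$ for $\sigma>1$.

Different noise covariances can give the same output statistics, so we need an equivalence. Let $\cP$ be the support of the law of $\mu(t)$. A \emph{pair} $Z=(\Pi,W)$ consists of two symmetric matrices of the sizes of $xx^\top$ and $ee^\top$. It is \emph{positive} if both are positive semidefinite. The true pair is $Z_*=(E[xx^\top],E[ee^\top])$. Let $W_{\sigma\tau}$ be the blocks of $W$, and let $W^{xx}(\xi)$, $W^{xy}(\xi)$, $W^{yy}(\xi)$ be the state and output blocks of $\sum_{\sigma,\tau}\xi_\sigma\xi_\tau W_{\sigma\tau}$.

\begin{Definition}[Output covariances]\label{def:cov}
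For a finite sequence $m=(m_0,m_1,\dots)$ in $\cP$, put
\begin{equation}\label{eq:P}
P_0=\Pi,\qquad P_{k+1}=A(m_k)P_kA(m_k)^\top+W^{xx}(m_k).
\end{equation}
Let $\cC_\theta(m)Z$ be the symmetric block matrix with blocks
\begin{equation}\label{eq:blocks}
\begin{aligned}
(k,k):&\quad C(m_k)P_kC(m_k)^\top+W^{yy}(m_k),\\
(l,k),\ l>k:&\quad C(m_l)A(m_{l-1})\cdots A(m_{k+1})\big(A(m_k)P_kC(m_k)^\top+W^{xy}(m_k)\big).
\end{aligned}
\end{equation}
Pairs $Z,Z'$ are \emph{equivalent} if $\cC_\theta(m)Z=\cC_\theta(m)Z'$ for every finite sequence $m$ in $\cP$.
\end{Definition}

The map $\cC_\theta(m)$ is linear in $Z$. For a positive pair it gives the second moments of the outputs under scheduling $m$ and zero input, with initial second moment $\Pi$ and white noise of covariance $W$.

\begin{Problem}[Identification]\label{prob}
Given $n$ and one record of $o(t)=(y(t),u(t),\mu(t))$, $1\le t\le N$, estimate $\theta$ up to a change of state basis and $Z_*$ up to equivalence, with errors which vanish almost surely as $N\to\infty$.
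\end{Problem}

\section{The class of LPV-SSA representations}\label{sec:class}

The \emph{observed past} $\cO_t$ is the $\sigma$-algebra generated by $o(s)$, $s<t$. The \emph{full past} $\cF_t\supseteq\cO_t$ is generated by $x(s)$, $s\le t$, and $e(s),u(s),\mu(s)$, $s<t$.

\begin{Assumption}[Stationarity and noise]\label{a:noise}
The process $(x,e,u,\mu)$ is stationary and ergodic. The signals $u,\mu$ have moments of all orders, and $x,e$ have a moment of some order $\kappa>2$. Conditionally on $\cF_t$, $u(t)$ and $\mu(t)$, the noise $e(t)$ has zero mean and a constant covariance matrix.
\end{Assumption}

No stability condition is imposed beyond the existence of this stationary regime. In particular, the plant may be unstable and stabilized by feedback.

Let $\psi(t)\in\R^d$ list first the entries $\mu_\sigma(t)$, then the vectors $\mu_\sigma(t)u(t)$, and then some of the products $\mu_\sigma(t)\mu_\tau(t)$. The products are chosen so that
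\[
\mu(t)\mu(t)^\top=M(\psi(t))
\]
for a known linear map $M$ from $\R^d$ to the symmetric matrices. If $(\mu_2,\dots,\mu_{n_\mu})$ has a density, one takes all products with $2\le\sigma\le\tau$. If these entries are indicators of the modes of a switched system, one takes none.

\begin{Assumption}[Conditional excitation]\label{a:exc}
The matrix $\Gamma(t)=E[\psi(t)\psi(t)^\top\mid\cF_t]$ is $\cO_t$-measurable and almost surely invertible, and $\Gamma(t)^{-1}$ has moments of all orders.
\end{Assumption}

The algorithm will use neither $\Gamma(t)$ nor any bound on it. By Assumption~\ref{a:exc}, the entries of $\psi(t)$ are linearly independent. Hence $\cP$ spans $\R^{n_\mu}$, the map $M$ is unique, and $M(\lambda)_{11}=\lambda_1$.

\begin{Example}\label{ex:signals}
Assumption~\ref{a:exc} holds in the following cases.
\begin{enumerate}
\item The vector $(u(t),\mu(t))$ is independent of $\cF_t$ and $E[\psi\psi^\top]$ is invertible. This is the i.i.d.\ case, and $\Gamma(t)$ is constant.
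\item We have $(\mu_2,\dots,\mu_{n_\mu},u)(t)=\zeta(t)+\eta(t)$, where $\zeta(t)$ is $\cO_t$-measurable, $\eta(t)$ is independent of $\cF_t$ and has a fixed density, and both have all moments. Indeed, the polynomials forming $\psi$ span a translation invariant space. So $\Gamma(t)=U(\zeta(t))\Gamma_0U(\zeta(t))^\top$, with $\Gamma_0$ positive definite and a polynomial matrix $U$ such that $U(\zeta)^{-1}=U(-\zeta)$. This covers exogenous purely nondeterministic Gaussian signals of full rank, including those with long memory, as well as dithered nonlinear output feedback to $u$ and $\mu$.
\item The system is switched, and the mode probabilities given $\cF_t$ are $\cO_t$-measurable and bounded away from zero. The input is as in case~2, with $\eta(t)$ independent of $\cF_t$ and the current mode jointly. Here $\Gamma(t)$ is the Kronecker product of the conditional moment matrices of $\mu(t)$ and $(1,u(t))$.
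\end{enumerate}
Signals determined by their own past, such as periodic ones, are excluded.
\end{Example}

\begin{Assumption}[Minimality]\label{a:min}
(a) If $C_\sigma A_wz=0$ for all $\sigma$ and $w$, then $z=0$.
(b) If $z^\top E[x(t)\mid\cO_t]=0$ almost surely, then $z=0$.
\end{Assumption}

Part (a) is observability of the whole family of matrices; no local model has to be observable. As usual, words of length less than $n$ suffice in it. Part (b) follows from span-reachability, as shown below, and it also allows states driven by the noise alone.

\section{Removing correlation and feedback by weighting}\label{sec:weights}

For white signals, multiplying the output by $\mu_\sigma(t)$ and averaging isolates the term with index $\sigma$ in \eqref{eq:sys}. For general signals we multiply by the conditional dual basis of $\psi(t)$.

\begin{Definition}[Weights]
Put $\varphi(t)=\Gamma(t)^{-1}\psi(t)$. Let $a_\sigma(t)\in\R$ and $b_\sigma(t)\in\R^{n_u}$ be the parts of $\varphi(t)$ in the positions of $\mu_\sigma(t)$ and $\mu_\sigma(t)u(t)$, and let $a(t)=(a_\sigma(t))_{\sigma\in\Sigma}$.
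\end{Definition}

The vector $\varphi(t)$ is $\cO_{t+1}$-measurable and has moments of all orders.

\begin{Lemma}\label{lem:dual}
Under Assumptions~\ref{a:noise} and~\ref{a:exc}, for all $\sigma\in\Sigma$ and $\lambda\in\R^d$,
\begin{gather}
E\left[\col{x(t+1)}{y(t)}a_\sigma(t)\,\middle|\,\cF_t\right]=\col{A_\sigma}{C_\sigma}x(t),\qquad
E\left[\col{x(t+1)}{y(t)}b_\sigma(t)^\top\,\middle|\,\cF_t\right]=\col{B_\sigma}{D_\sigma},\label{eq:dual1}\\
E\big[(\lambda^\top\varphi(t))\,\mu(t)\mu(t)^\top\mid\cF_t\big]=M(\lambda).\label{eq:dual2}
\end{gather}
\end{Lemma}

The proof is in Appendix~\ref{app:dual}. The coefficients on the right are deterministic, so these identities can be iterated. For instance, $A_wB_\sigma=E[x(t)h^\top]$ for an $\cO_t$-measurable product of weights $h$. Hence Assumption~\ref{a:min}(b) holds if the columns of the matrices $A_wB_\sigma$ span $\R^n$. In particular, Assumption~\ref{a:min} holds if the Hankel matrix of the sub-Markov parameters has rank $n$.

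\section{Realization from weighted covariances}\label{sec:real}

We replace selections by random \emph{probes}. Put $L=n(n+1)/2+n+1$, let $J$ be the dimension of the space of pairs, and let $n_o$ be the dimension of $o(t)$. For $1\le i\le n$ and $1\le j\le J$, the probes are the vectors
\[
c_{ik}\in\R^{n_y},\ \xi_{ik}\in\R^{n_\mu}\ \ (0\le k<n),\qquad
\omega_{ik}\in\R^{n_o}\ \ (k\ge1),\qquad
\lambda_{jk}\in\R^d\ \ (0\le k<L).
\]
The first coordinate of each $\lambda_{jk}$ is $1$. All other coordinates are independent and uniform on $[-1,1]$. The probes are drawn once, independently of the data, and are held fixed in all expectations.

\subsection{The system matrices}

Define a statistic of the future $f(t)\in\R^n$ and a bounded statistic of the past $g(t)\in\R^n$ by
\begin{equation}\label{eq:fg}
f_i(t)=\sum_{k=0}^{n-1}c_{ik}^\top y(t+k)\prod_{l=0}^{k}\xi_{il}^\top a(t+l),\qquad
g_i(t)=\exp\Big(\sum_{k\ge1}2^{-k}\omega_{ik}^\top\tanh o(t-k)\Big),
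\end{equation}
where $\tanh$ acts on each coordinate. Let $f^+(t)$ be the stack of $f(t+1)$ and $y(t)$. The role of the Hankel matrices is played by
\begin{equation}\label{eq:H}
H=E[f(t)g(t)^\top],\quad H_\sigma=E[f^+(t)a_\sigma(t)g(t)^\top],\quad G_\sigma=E[f^+(t)b_\sigma(t)^\top].
\end{equation}

\begin{Lemma}\label{lem:real}
Under Assumptions~\ref{a:noise}--\ref{a:min}, for almost every choice of probes, $H$ is invertible and there is an invertible matrix $T$ with $E[f(t)\mid\cF_t]=Tx(t)$ and
\begin{equation}\label{eq:real}
H_\sigma H^{-1}=\col{TA_\sigma T^{-1}}{C_\sigma T^{-1}},\qquad G_\sigma=\col{TB_\sigma}{D_\sigma}.
\end{equation}
\end{Lemma}

The proof is in Appendix~\ref{app:real}. We denote by $\theta_T$ the system matrices in \eqref{eq:real}, which are those of \eqref{eq:sys} for the state $Tx$.

\begin{Remark}[Wide-sense models]\label{rem:wide}
Probes also replace the selections under the hypotheses of \citet{MP}. Let $(A_\sigma,B_\sigma,C)$ be a minimal realization of either covariance function used there. Applied to $OR$, $OA_\sigma R$, $OB_\sigma$ and $CR$, for any invertible $O$ and $R$, their Algorithm~1 returns the minimal realization $(R^{-1}A_\sigma R,R^{-1}B_\sigma,CR)$. Let $O$ be the matrix \eqref{eq:T} in the appendix, and let $R^\top$ be the same matrix formed from $(A_\sigma^\top,B_\sigma^\top)$. Both are almost surely invertible, by the argument given there. The four products are fixed finite linear combinations of covariances, so their empirical versions converge whenever the empirical covariances do.
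\end{Remark}

\subsection{The noise model}

Run the noise-free model $\theta$ from the zero state at time $t$, using the recorded $u$ and $\mu$. Let $r_k(t)$ be $y(t+k)$ minus the output so obtained, and let $r(t)$ be the stack of $r_0(t),\dots,r_{L-1}(t)$. By superposition,
\[
z_0=x(t),\qquad \col{z_{k+1}}{r_k(t)}=\sum_\sigma\mu_\sigma(t+k)\left(\col{A_\sigma}{C_\sigma}z_k+e_\sigma(t+k)\right).
\]
Since $\mu_1=1$, the stack $s_k=(r_0(t),\dots,r_{k-1}(t),z_k)$ satisfies
\begin{equation}\label{eq:stack}
s_{k+1}=\sum_\sigma\mu_\sigma(t+k)\big(\mathbf A_{k\sigma}s_k+\mathbf E_{k\sigma}e(t+k)\big),
\end{equation}
where $\mathbf A_{k\sigma}$ and $\mathbf E_{k\sigma}$ consist of blocks $A_\sigma$, $C_\sigma$, $I$ and $0$. For a pair $Z=(\Pi,W)$ and a sequence $\lambda=(\lambda_0,\dots,\lambda_{L-1})$ of vectors with first coordinate $1$, put
\begin{equation}\label{eq:X}
X_0=\Pi,\qquad X_{k+1}=\sum_{\sigma,\tau}M(\lambda_k)_{\sigma\tau}\big(\mathbf A_{k\sigma}X_k\mathbf A_{k\tau}^\top+\mathbf E_{k\sigma}W\mathbf E_{k\tau}^\top\big).
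\end{equation}
Let $\cL_\theta(\lambda)Z$ be the leading $Ln_y\times Ln_y$ block of $X_L$. Evaluating at the $J$ probe sequences $(\lambda_{jk})_{k<L}$ gives a tuple of matrices $\cL_\theta Z$, which is linear in $Z$. Finally, let $S=(S_1,\dots,S_J)$, where
\begin{equation}\label{eq:S}
S_j=E\Big[r(t)r(t)^\top\prod_{k=0}^{L-1}\lambda_{jk}^\top\varphi(t+k)\Big].
\end{equation}

\begin{Lemma}\label{lem:noise}
Under Assumptions~\ref{a:noise}--\ref{a:min}, for almost every choice of the $\lambda_{jk}$, a pair $Z$ solves $\cL_\theta Z=S$ if and only if it is equivalent to $Z_*$. Moreover, $\cL_\theta Z\ne0$ for every nonzero positive pair $Z$.
\end{Lemma}

The proof is in Appendix~\ref{app:noise}. Thus polynomially many covariances determine the output covariances for all scheduling sequences of all lengths.

\section{Identification algorithm}\label{sec:ident}

It remains to estimate the weights, which depend on the infinite past in an unknown way. We do so by grouping the times whose recent pasts are similar.

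For $q\ge0$, cut $[-1,1)$ into $2^q$ half-open intervals of equal length. The \emph{$q$-cell} of time $t$ records which interval contains each coordinate of $\tanh o(t-1),\dots,\tanh o(t-q)$. This defines nested partitions $\cQ_q$, with at most $2^{n_oq^2}$ cells, which together generate $\cO_t$. Let $q_N$ be the largest $q$ with $2^{n_oq^2}\le N^{1/8}$. Put $t_N=\lceil\log_2N\rceil\ge q_N$ and $I_N=\{t_N+1,\dots,N\}$, and write
\[
\langle h\rangle_N=\frac1N\sum_{t=t_N+1}^{N-L}h(t),\qquad
\|h\|_{N,p}=\Big(\frac1N\sum_{t\in I_N}|h(t)|^p\Big)^{1/p}.
\]

\begin{Algorithm}[Identification from one record]\label{alg}
\emph{Input:} $o(1),\dots,o(N)$, the order $n$, the probes, and $\varepsilon>0$.
\begin{enumerate}
\item For $t\in I_N$, let $\hat\Gamma(t)$ be the mean of $\psi(s)\psi(s)^\top$ over the times $s\in I_N$ with the same $q_N$-cell as $t$. Put $\hat\varphi(t)=\hat\Gamma(t)^\dagger\psi(t)$ if there are at least $N^{3/4}$ such times, and $\hat\varphi(t)=0$ otherwise.
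\item Compute $\hat H,\hat H_\sigma,\hat G_\sigma$ from \eqref{eq:fg}--\eqref{eq:H}, replacing $\varphi$ by $\hat\varphi$ and $E$ by $\langle\cdot\rangle_N$, and truncating the series in $g$ at $k=t_N$.
\item Define $\hat\theta_N$ by $\col{\hat A_\sigma}{\hat C_\sigma}=\hat H_\sigma\hat H^\dagger$ and $\col{\hat B_\sigma}{\hat D_\sigma}=\hat G_\sigma$.
\item Compute $\hat S$ from \eqref{eq:S} with the same replacements, forming $r(t)$ with $\hat\theta_N$.
\item Let $\hat Z_{N,\varepsilon}$ minimize $\|\cL_{\hat\theta_N}Z-\hat S\|^2+\varepsilon\|Z\|^2$ over positive pairs $Z$.
\end{enumerate}
\emph{Output:} $\hat\theta_N$ and $\hat Z_{N,\varepsilon}$.
\end{Algorithm}

Steps 1--4 take $O(N\log N)$ operations, with a constant polynomial in the dimensions. Step~5 is a strictly convex program whose size is polynomial in the dimensions and independent of $N$. Noise gains are obtained by factorizing the estimate of $W$.

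\begin{Lemma}\label{lem:weights}
Under Assumptions~\ref{a:noise} and~\ref{a:exc}, almost surely $\|\hat\varphi-\varphi\|_{N,p}\to0$ for every finite $p\ge1$.
\end{Lemma}

\begin{Theorem}[Consistency]\label{thm:main}
Let Assumptions~\ref{a:noise}--\ref{a:min} hold, and run Algorithm~\ref{alg} with the true order $n$. For almost every choice of probes, let $T$ be as in Lemma~\ref{lem:real}, and let $\cZ$ be the set of positive pairs equivalent to the true pair for the state $Tx$. Then, almost surely:
\begin{enumerate}
\item $\hat\theta_N\to\theta_T$.
\item For every positive sequence $\varepsilon_N\to0$, the distance from $\hat Z_{N,\varepsilon_N}$ to $\cZ$ tends to zero, and
\[
\cC_{\hat\theta_N}(m)\hat Z_{N,\varepsilon_N}\to\cC_\theta(m)Z_*\quad\text{for every finite sequence $m$ in }\cP.
\]
\item The limit $\lim_{\varepsilon\to0}\lim_{N\to\infty}\hat Z_{N,\varepsilon}$ exists and is the element of $\cZ$ of least norm.
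\end{enumerate}
\end{Theorem}

The proofs are in Appendices~\ref{app:weights} and~\ref{app:main}. If more is known about the signals, Step~1 can be replaced and a rate follows.

\begin{Corollary}[Rate]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, replace Step~1 by any estimate $\hat\varphi$ for which $\delta_N=\|\hat\varphi-\varphi\|_{N,2n+2}$ tends to zero in probability. Then
\[
\hat\theta_N-\theta_T=O_P(N^{-1/2}+\delta_N).
\]
The rate is $N^{-1/2}$ if the values $\Gamma(t)$ are known. It is also $N^{-1/2}$ if $\Gamma(t)$ is constant on the cells of a known finite partition of finitely many past observations, and Step~1 uses that partition.
\end{Corollary}

The last case includes i.i.d.\ signals of unknown law, and Markov switching with unknown positive transition probabilities and an independent i.i.d.\ input. The next result shows that some such extra information is necessary for a rate. It also shows that the order has to be supplied, although it is determined by the law of the observations (see the end of Appendix~\ref{app:real}).

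\begin{Theorem}[Limits of identification]\label{thm:limits}
Consider the systems satisfying Assumptions~\ref{a:noise}--\ref{a:min} with $n_\mu=n_u=1$ and $n_y=2$, and estimators based on $o(1),\dots,o(N)$, possibly randomized.
\begin{enumerate}
\item No estimator $\hat n_N$ converges in probability to $n$ for all these systems with $n\le2$.
\item For any positive sequence $\rho_N\to0$, no estimator satisfies $\hat D_N-D_1=O_P(\rho_N)$ for all these systems with $n=1$, even with constants depending on the system.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:limits}.

\section{Example}\label{sec:example}

The following experiment is covered by Theorem~\ref{thm:main}, while the usual prediction error method fails on it. Let $v$ and $\eta$ be independent i.i.d.\ standard normal sequences, let $n_\mu=1$, and let
\[
x(t+1)=u(t)+v(t)^2-1,\qquad y(t)=x(t)+v(t).
\]
Put $h(t)=y(t)-u(t-1)=v(t-1)^2-1+v(t)$, and close the loop by $u(t)=h(t-1)^2-3+\eta(t)$. Every signal is a polynomial in finitely many values of $v$ and $\eta$. The noise $e=(v^2-1,v)$ is i.i.d.\ with covariance $\operatorname{diag}(2,1)$, and $(A,B,C,D)=(0,1,1,0)$. Assumptions~\ref{a:noise}--\ref{a:min} hold, the second by Example~\ref{ex:signals}.

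The Kalman predictor gain of this model is zero. If only the feedthrough $D$ is varied, the prediction error is therefore $h(t)-Du(t)$. Now
\[
E[h(t)u(t)]=E\big[(v(t-1)^2-1)\,v(t-1)^2\big]=2,
\]
so the mean squared prediction error has derivative $-4$ at $D=0$. The true model is not even a stationary point of this criterion. Algorithm~\ref{alg} recovers it without knowing the controller.

\section{Conclusion}

For minimal LPV-SSA representations of known order with martingale difference noise, covariance identification needs neither white signals nor a Hankel selection. Under stationarity, ergodicity, moment bounds and conditional excitation, weights estimated from the record remove the effect of correlation and feedback, and random probes replace the selection. On this class, neither a consistent order estimate nor a universal rate exists.

\appendix
\section{Proofs}

Fix $\kappa'\in(2,\kappa)$. By H\"older's inequality, $y(t)$ has a moment of order $\kappa'$. The products below contain at most two factors taken from $x,e,y$, and their other factors have all moments. They are therefore integrable.

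\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

Since $\Gamma(t)$ is $\cF_t$-measurable, $E[\psi(t)\varphi(t)^\top\mid\cF_t]=I$. Its blocks give, at time $t$,
\[
E[\mu_\tau a_\sigma\mid\cF_t]=\delta_{\sigma\tau},\quad E[\mu_\tau u\,a_\sigma\mid\cF_t]=0,\quad
E[\mu_\tau b_\sigma^\top\mid\cF_t]=0,\quad E[\mu_\tau u\,b_\sigma^\top\mid\cF_t]=\delta_{\sigma\tau}I.
\]
The vector $\varphi(t)$ is determined by $\cF_t$, $u(t)$ and $\mu(t)$. So $E[\mu_\tau e_\tau\varphi^\top\mid\cF_t]=0$ by Assumption~\ref{a:noise}. Multiplying \eqref{eq:sys} by $a_\sigma(t)$ or $b_\sigma(t)^\top$ now gives \eqref{eq:dual1}. By linearity of $M$, the left side of \eqref{eq:dual2} equals $M(E[\psi\varphi^\top\mid\cF_t]\lambda)=M(\lambda)$. \qed

\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}

\begin{Lemma}\label{lem:probe}
Let $\Lambda_1,\dots,\Lambda_k$ be i.i.d.\ random linear maps on a space of dimension $k$, and let $\cN$ be a subspace. Suppose that $\Lambda_1z\neq0$ almost surely, for each fixed $z\notin\cN$. Then $\bigcap_i\ker\Lambda_i\subseteq\cN$ almost surely.
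\end{Lemma}

\begin{proof}
Condition on the first $i$ maps. If their common kernel is not contained in $\cN$, fix a vector of it outside $\cN$. Almost surely the next map does not annihilate this vector, so the dimension of the common kernel drops. After $k$ drops the kernel is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Apply \eqref{eq:dual1} to the $k$th term of $f_i(t)$ at the times $t+k,\dots,t$ in turn. This gives $E[f(t)\mid\cF_t]=Tx(t)$, where the $i$th row of $T$ is
\begin{equation}\label{eq:T}
T_i=\sum_{k=0}^{n-1}c_{ik}^\top C(\xi_{ik})A(\xi_{i,k-1})\cdots A(\xi_{i0}).
\end{equation}
For $z\ne0$, $T_iz$ is a polynomial in the probes whose coefficients are the entries of $C_\sigma A_wz$, for words $w$ of length less than $n$. By Assumption~\ref{a:min}(a) it is a nonzero polynomial, so it vanishes only on a null set. By Lemma~\ref{lem:probe}, $T$ is almost surely invertible.

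Next we show that $R=E[x(t)g(t)^\top]$ is almost surely invertible. Fix $z\ne0$ and $i$, and put $Y=z^\top E[x(0)\mid\cO_0]$. Then $E|Y|>0$ by Assumption~\ref{a:min}(b), and $z^\top E[x(0)g_i(0)]=E[Yg_i(0)]$. Write $g_i(0)=g'g''$, where $g'$ contains the terms $k\le q$ of the exponent and $g''$ the others. Let $\mathcal B_q$ be generated by $o(-1),\dots,o(-q)$. For all values of the probes,
\[
E\big|E[Yg''\mid\mathcal B_q]-Y\big|\le\big(\exp(n_o2^{-q})-1\big)E|Y|+E\big|E[Y\mid\mathcal B_q]-Y\big|.
\]
By martingale convergence we can fix $q$ for which the right side is less than $E|Y|$. Then $E[Yg''\mid\mathcal B_q]\neq0$ for every value of $(\omega_{ik})_{k>q}$. Since $\tanh$ is injective, the signed measure
\[
U\mapsto E\big[Yg''\,\mathbf 1\{(\tanh o(-k))_{1\le k\le q}\in U\}\big]
\]
is nonzero. It has compact support, so its Laplace transform is a nonzero real analytic function. The number $E[Yg_i(0)]$ is the value of this transform at $(2^{-k}\omega_{ik})_{k\le q}$. By Fubini's theorem it is nonzero for almost all probes. Lemma~\ref{lem:probe} shows that $R$ is almost surely invertible.

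Finally, $g(t)$ is $\cF_t$-measurable, and $y(t)$ and $\varphi(t)$ are $\cF_{t+1}$-measurable. Conditioning on $\cF_{t+1}$ replaces $f(t+1)$ by $Tx(t+1)$ in \eqref{eq:H}. Conditioning on $\cF_t$ and using \eqref{eq:dual1}, we get
\[
H=TR,\qquad H_\sigma=\col{TA_\sigma}{C_\sigma}R,\qquad G_\sigma=\col{TB_\sigma}{D_\sigma},
\]
and \eqref{eq:real} follows.
\end{proof}

If $n$ is replaced by a larger integer in the definition of $f$ and $g$, the same proof gives an injective $T$ and a surjective $R$, so $H$ has rank $n$. Since $\Gamma(t)=E[\psi(t)\psi(t)^\top\mid\cO_t]$, the matrix $H$ depends only on the probes and the law of the observations. That law therefore determines $n$.

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Let $\cN$ be the space of pairs equivalent to zero.

\emph{Step 1: $\cL_\theta Z_*=S$.}
Fix $j$ and put $\pi_k=\prod_{l<k}\lambda_{jl}^\top\varphi(t+l)$. Both $\pi_k$ and $s_k$ are $\cF_{t+k}$-measurable. The $(1,1)$ entry of \eqref{eq:dual2} gives $E[\pi_k]=1$. Substitute \eqref{eq:stack} into $E[\pi_{k+1}s_{k+1}s_{k+1}^\top]$, and condition on $\cF_{t+k}$, $u(t+k)$ and $\mu(t+k)$. The cross terms vanish, and $ee^\top$ is replaced by $E[ee^\top]$. Conditioning on $\cF_{t+k}$ and using \eqref{eq:dual2} then shows that $X_k=E[\pi_ks_ks_k^\top]$ satisfies \eqref{eq:X} with $Z=Z_*$. The leading block of $X_L$ is $S_j$.

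\emph{Step 2: if $\cC_\theta(m)Z=0$ for all $m\in\cP^L$, then $Z\in\cN$.}
Put $\nu=n(n+1)/2$. Let $\mathcal A$ be the affine set of symmetric matrices $P$ such that
\[
C(\xi)PC(\xi)^\top+W^{yy}(\xi)=0,\qquad A(\xi)PC(\xi)^\top+W^{xy}(\xi)=0\qquad\text{for all }\xi\in\cP.
\]
Let $k\le\nu$. The blocks $(l,k)$ of \eqref{eq:blocks} vanish for $k\le l\le k+n$, because $k+n\le L-1$. The vectors $m_{k+1},\dots,m_l$ range freely over $\cP$, which spans $\R^{n_\mu}$. By Assumption~\ref{a:min}(a), the last factor in the off-diagonal blocks is zero. As $m_k$ is also arbitrary, $P_k\in\mathcal A$.

Let $\mathcal A_k$ be the affine hull of all matrices $P_l$, $l\le k$, produced by \eqref{eq:P} from sequences in $\cP$. The maps in \eqref{eq:P} are affine. So $\mathcal A_{k+1}$ is the affine hull of $\Pi$ and the images of $\mathcal A_k$ under these maps. Hence the increasing chain $\mathcal A_k$ is constant once two consecutive terms agree. The dimensions lie between $0$ and $\nu$, so $\mathcal A_k\subseteq\mathcal A_\nu\subseteq\mathcal A$ for every $k$. All blocks \eqref{eq:blocks} then vanish, for sequences of any length.

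\emph{Step 3: $\ker\cL_\theta=\cN$ almost surely.}
The support of $\psi(t)$ spans $\R^d$ and lies in the hyperplane of vectors with first coordinate $1$. Its affine hull is therefore that hyperplane. If $\lambda_k$ is in this support, then $M(\lambda_k)=m_km_k^\top$, where $m_k$ consists of the first $n_\mu$ coordinates of $\lambda_k$. These vectors $m_k$ form a dense subset of $\cP$. For such $\lambda_0,\dots,\lambda_{L-1}$ we have $\cL_\theta(\lambda)=\cC_\theta(m)$: on positive pairs both give the same second moment matrix, and both are linear.

Now $\cL_\theta(\lambda)Z$ is affine in each $\lambda_k$. With Step~2, it follows that this polynomial in $\lambda$ vanishes identically if and only if $Z\in\cN$. Lemma~\ref{lem:probe} gives $\ker\cL_\theta=\cN$ almost surely. Together with Step~1, this proves the first assertion.

\emph{Step 4: a positive pair in $\cN$ is zero.}
By \eqref{eq:P}, each diagonal block in \eqref{eq:blocks} is a sum of positive semidefinite terms, and each term must vanish. Thus $W^{yy}(m_0)=0$ and
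\[
C(m_k)A(m_{k-1})\cdots A(m_0)\Pi^{1/2}=0,\qquad C(m_{k+1})A(m_k)\cdots A(m_1)W^{xx}(m_0)^{1/2}=0
\]
for all $k\ge0$ and all sequences in $\cP$. Observability gives $\Pi=0$ and $W^{xx}(m_0)=0$. Hence $W^{1/2}(m_0\otimes I)=0$ for all $m_0\in\cP$. Since $\cP$ spans $\R^{n_\mu}$, we get $W=0$. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

We use the following consequence of Burkholder's inequality \citep[Chapter~2]{HH}. For martingale differences $\Delta_1,\dots,\Delta_N$ and $p\ge2$,
\[
E\Big|\sum_t\Delta_t\Big|^p\le c_pN^{p/2}\max_tE|\Delta_t|^p.
\]
For a fixed cell $Q$ of $\cQ_{q_N}$, the terms of
\begin{equation}\label{eq:mart}
\sum_{t\in I_N}\mathbf 1\{t\text{ has cell }Q\}\big(\psi(t)\psi(t)^\top-\Gamma(t)\big)
\end{equation}
are martingale differences. Taking $p=24$, the norm of \eqref{eq:mart} exceeds $N^{5/8}$ with probability $O(N^{-3})$, uniformly in $Q$. There are at most $N^{1/8}$ cells. Also, the moment of order $48$ of $\Gamma^{-1}$ shows that $\max_{t\in I_N}|\Gamma(t)^{-1}|$ exceeds $N^{1/16}$ with probability $O(N^{-2})$. By the Borel--Cantelli lemma, almost surely none of these events occurs for large $N$.

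Call a cell \emph{large} if it has at least $N^{3/4}$ visits in $I_N$. Let $\bar\Gamma(t)$ be the mean of $\Gamma(s)$ over the times $s\in I_N$ in the cell of $t$. On large cells, $|\hat\Gamma-\bar\Gamma|\le N^{-1/8}$. The function $X\mapsto|X^{-1}|^p$ is convex on positive definite matrices, because the least eigenvalue is concave. Jensen's inequality in each cell gives
\[
|\bar\Gamma(t)^{-1}|\le N^{1/16},\qquad\|\bar\Gamma^{-1}\|_{N,p}\le\|\Gamma^{-1}\|_{N,p}\quad(p\ge1).
\]
Hence, for large $N$ and on large cells, $\hat\Gamma$ is invertible, $|\hat\Gamma^{-1}|\le2|\bar\Gamma^{-1}|$, and $\hat\varphi-\varphi=\hat\Gamma^{-1}(\Gamma-\hat\Gamma)\varphi$. The other cells contain at most $N^{7/8}$ times in total. H\"older's inequality yields
\begin{equation}\label{eq:wbound}
\|\hat\varphi-\varphi\|_{N,p}\le2\|\Gamma^{-1}\|_{N,3p}\big(\|\Gamma-\bar\Gamma\|_{N,3p}+N^{-1/8}\big)\|\varphi\|_{N,3p}+N^{-1/(16p)}\|\varphi\|_{N,2p}.
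\end{equation}
By the ergodic theorem, the norms of $\Gamma^{-1}$ and $\varphi$ have finite limits.

It remains to show that $\|\Gamma-\bar\Gamma\|_{N,3p}\to0$. Let $\Gamma^{(q)}(t)$ be the conditional expectation of $\Gamma(t)$ given the $q$-cell of $t$. Averaging over $q_N$-cells is a contraction for $\|\cdot\|_{N,3p}$, and it leaves $\Gamma^{(q)}$ unchanged once $q_N\ge q$. So, by the ergodic theorem,
\[
\limsup_N\|\Gamma-\bar\Gamma\|_{N,3p}\le2\lim_N\|\Gamma-\Gamma^{(q)}\|_{N,3p}=2\big(E|\Gamma(0)-\Gamma^{(q)}(0)|^{3p}\big)^{1/(3p)}.
\]
Since $\Gamma(0)$ is $\cO_0$-measurable, the right side tends to zero as $q\to\infty$, by martingale convergence. Thus \eqref{eq:wbound} tends to zero almost surely for each integer $p$, and hence for all $p\ge1$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
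Each entry of $\hat H$, $\hat H_\sigma$, $\hat G_\sigma$ and $\hat S$ is a linear combination of a fixed finite number of averages of products. The coefficients are constant, or polynomial in $\hat\theta_N$ in the case of $\hat S$. Each product has at most two factors from $y$, at most one from the truncated $g$, and a bounded number from $u$, $\mu$ and $\hat\varphi$. All these factors are evaluated at times between $t$ and $t+L$.

Truncation changes the bounded process $g$ by $O(1/N)$, uniformly. Replace the factors $\hat\varphi$ by $\varphi$ one at a time. Apply H\"older's inequality, with exponent $\kappa'$ for $y$ and a large exponent $p$ for the other factors. Each replacement changes the average by at most $\|\hat\varphi-\varphi\|_{N,p}$ times a product of empirical norms. These norms are almost surely bounded, by the ergodic theorem and Lemma~\ref{lem:weights}. So the total change tends to zero. After the replacements, the ergodic theorem applies to each average, because $t_N=o(N)$.

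Therefore $\hat H\to H$, $\hat H_\sigma\to H_\sigma$ and $\hat G_\sigma\to G_\sigma$. Lemma~\ref{lem:real} gives part~1. The residual $r(t)$ does not depend on the state basis, so it follows that $\hat S\to S$ as well.

From now on use the state $Tx$. This preserves the assumptions and the true output covariances, and $T$ does not depend on the probes $\lambda_{jk}$. Put $\cL=\cL_{\theta_T}$ and $\hat\cL=\cL_{\hat\theta_N}$, so that $\hat\cL\to\cL$. By Lemma~\ref{lem:noise}, $\cZ$ is the set of positive solutions of $\cL Z=S$. By the same lemma and compactness of the unit sphere, there is $c>0$ such that $\|\hat\cL Z\|\ge c\|Z\|$ for all positive pairs and all large $N$. Comparing the minimizer with $Z_*$ gives
\[
\|\hat\cL\hat Z_{N,\varepsilon_N}-\hat S\|^2\le\|\hat\cL Z_*-\hat S\|^2+\varepsilon_N\|Z_*\|^2\to0.
\]
Thus $\hat Z_{N,\varepsilon_N}$ is bounded and all its limit points lie in $\cZ$. Since $\cC_\theta(m)Z$ is continuous in $(\theta,Z)$, part~2 follows.

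For fixed $\varepsilon$, the minimizers are bounded, and the objective converges uniformly on bounded sets to $\|\cL Z-S\|^2+\varepsilon\|Z\|^2$. This function has a unique positive minimizer $Z_\varepsilon$, so $\hat Z_{N,\varepsilon}\to Z_\varepsilon$. Let $Z^\circ$ be the element of least norm of the closed convex set $\cZ$. Then
\[
\|\cL Z_\varepsilon-S\|^2+\varepsilon\|Z_\varepsilon\|^2\le\varepsilon\|Z^\circ\|^2.
\]
Hence $\|Z_\varepsilon\|\le\|Z^\circ\|$, and each limit point as $\varepsilon\to0$ lies in $\cZ$. Each limit point therefore equals $Z^\circ$, which proves part~3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The products in Step~2 have one factor from $y$ and at most $n+1$ weights. H\"older's inequality with exponents $2$ and $2n+2$ shows that the replacements above cost $O_P(\delta_N+1/N)$. In particular, $\hat H\to H$ in probability. Put $\Theta_\sigma=H_\sigma H^{-1}$, and consider
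\[
\big(f^+(t)a_\sigma(t)-\Theta_\sigma f(t)\big)g(t)^\top\qquad\text{and}\qquad f^+(t)b_\sigma(t)^\top-G_\sigma.
\]
These processes are stationary, square integrable and $\cF_{t+n+1}$-measurable. By Lemmas~\ref{lem:dual} and~\ref{lem:real}, they have zero mean given $\cF_t$. Their values at times more than $n$ apart are thus uncorrelated, and their averages are $O_P(N^{-1/2})$. So $\hat H_\sigma-\Theta_\sigma\hat H$ and $\hat G_\sigma-G_\sigma$ are $O_P(N^{-1/2}+\delta_N)$. When $\hat H$ is invertible, $\hat H_\sigma\hat H^{-1}-\Theta_\sigma=(\hat H_\sigma-\Theta_\sigma\hat H)\hat H^{-1}$. This proves the bound.

If $\Gamma(t)$ is known, take $\hat\varphi=\varphi$. For a fixed partition on whose cells $\Gamma$ is constant, null cells are almost surely never visited, and every other cell has a positive limiting frequency. The sums \eqref{eq:mart} are $O_P(N^{1/2})$. Hence $\max_t|\hat\Gamma(t)-\Gamma(t)|$ and $\delta_N$ are $O_P(N^{-1/2})$.
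\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

We build a system whose state can be read from the infinite observed past, but only partly from any finite record. The controller uses the whole state. On a finite record, the unread part then looks like a direct effect of the input.

\emph{The system $\fS$.}
Let $V_j(t)$, $j\ge1$, be uniform on $[0,1)$, let $\varsigma(t)$ be symmetric random signs, and let $\eta(t)$ be standard normal. All these variables are independent. Fix a Borel injection $\iota:[0,1)^{\mathbb N}\to[1,2]$, a number $\beta\in\{0,1/2\}$, and integers $1=\ell_1<\ell_2<\cdots$ to be chosen later. With $\Phi$ the standard normal distribution function, put
\[
w_j(t)=\Phi^{-1}\big((V_j(t)-V_j(t-\ell_j))\bmod1\big).
\]
Given all $V(s)$, $s<t$, the variables $w_j(t)$, $j\ge1$, are independent and standard normal. Let $\fS$ be the stationary solution of
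\begin{equation}\label{eq:hard}
\begin{aligned}
x(t+1)&=\sum_{j\ge1}2^{-j}w_j(t),&\qquad u(t)&=\beta u(t-2)+x(t)+\eta(t),\\
y_1(t)&=x(t),& y_2(t)&=\varsigma(t)\,\iota(V(t)).
\end{aligned}
\end{equation}
It has the form \eqref{eq:sys} with $n=1$, $A_1=B_1=0$, $C_1=(1,0)^\top$, $D_1=0$ and $e(t)=(x(t+1),0,y_2(t))$. It is ergodic, being a shift-invariant function of an i.i.d.\ process, and all its moments are finite.

Let $\cH_t\supseteq\cF_t$ be generated by $V(s),\varsigma(s),\eta(s)$, $s<t$. Given $\cH_t$ and $\eta(t)$, the noise has zero mean and a constant covariance, which is diagonal because of the sign $\varsigma(t)$. This gives Assumption~\ref{a:noise}. The value $|y_2(s)|$ determines $V(s)$, so $x(t)$ is $\cO_t$-measurable. This gives Assumption~\ref{a:min}. Given $\cH_t$, the input $u(t)$ is normal, with constant positive variance and an $\cO_t$-measurable mean. Example~\ref{ex:signals} gives Assumption~\ref{a:exc}.

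\emph{The systems $\fS_K$.}
For $K\ge1$, define $\fS_K$ by \eqref{eq:hard}, but with the $w_j(t)$, $j>K$, replaced by standard normal variables independent of each other and of everything else. Its law depends only on $\ell_1,\dots,\ell_K$ and $\beta$.

Split $x=x'+x''$ into the terms $j\le K$ and $j>K$. Then $x''$ has variance $v_K=4^{-K}/3$. Put
\[
\gamma_K=\frac{v_K}{1+v_K}>0,\qquad\eta'=x''+\eta,\qquad v'=x''-\gamma_K\eta'.
\]
The sequences $\eta'$ and $v'$ are i.i.d.\ normal. They are independent of each other and of $(V,\varsigma)$. Substitution gives
\begin{align*}
u(t)&=\beta u(t-2)+x'(t)+\eta'(t),\\
y_1(t)&=z_1(t)+\gamma_Ku(t)+v'(t),\qquad z_1(t):=(1-\gamma_K)x'(t)-\gamma_K\beta u(t-2).
\end{align*}
With $z_2(t)=u(t-1)$, we have
\[
z_1(t+1)=-\gamma_K\beta z_2(t)+(1-\gamma_K)x'(t+1),\qquad z_2(t+1)=u(t).
\]
Take the state $(z_1,z_2)$ if $\beta=1/2$, and the state $z_1$ if $\beta=0$. This represents the observations of $\fS_K$ in the form \eqref{eq:sys}, with $D_1=(\gamma_K,0)^\top$. The nonzero noise entries are $(1-\gamma_K)x'(t+1)$, $v'(t)$ and $y_2(t)$.

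Assumptions~\ref{a:noise} and~\ref{a:exc} follow as for $\fS$, with $\eta'$ in place of $\eta$ and with $\cH_t$ generated by $V(s),\varsigma(s),\eta'(s),v'(s)$, $s<t$. The representation is observable, because $y_1$ contains $z_1$ and, if $\beta=1/2$, the coefficient $\gamma_K\beta$ is nonzero. Its state is $\cO_t$-measurable. The variables $z_1(t)$ and $z_2(t)$ are linearly independent, since $z_1(t)\ne0$ and only $z_2(t)$ is correlated with $\eta'(t-1)$. So Assumption~\ref{a:min} holds, with $n=2$ if $\beta=1/2$ and $n=1$ if $\beta=0$.

\emph{Short records do not separate $\fS$ from $\fS_K$.}
Let $N\le\ell_{K+1}$ and $j>K$. Each residue class modulo $\ell_j$ meets $\{1,\dots,N\}$ at most once. For an i.i.d.\ uniform sequence on the circle, the successive differences are i.i.d.\ uniform, and they are jointly independent of any single term. Applying this to each residue class shows that, in $\fS$, the whole process $w_j$ is independent of $V_j(1),\dots,V_j(N)$. Different indices $j$ are independent. In both systems, $o(1),\dots,o(N)$ is the same function of $V(1),\dots,V(N)$ and the processes $w_j$, $\varsigma$, $\eta$. Hence this record has the same law under $\fS$ and $\fS_K$.

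\emph{Part 1.}
Let $\beta=1/2$, and suppose that $\hat n_N$ is consistent for all systems in the statement. Given $\ell_1,\dots,\ell_K$, choose $N_K>\ell_K$ such that $\hat n_{N_K}=2$ with probability at least $1/2$ under $\fS_K$. Put $\ell_{K+1}=N_K$. For the resulting system $\fS$, the event $\hat n_{N_K}=2$ has probability at least $1/2$ for every $K$. Since $N_K\to\infty$ and $\fS$ has order $1$, this is a contradiction.

\emph{Part 2.}
Let $\beta=0$, and suppose that $\hat D_N$ has the stated rate. It is then consistent for each $\fS_K$. Given $\ell_1,\dots,\ell_K$, choose $N_K>\ell_K$ such that $\rho_{N_K}\le\gamma_K/K$ and such that $|\hat D_{N_K}|\ge\gamma_K/2$ with probability at least $1/2$ under $\fS_K$. Put $\ell_{K+1}=N_K$. The resulting system $\fS$ has $D_1=0$. Under it, $|\hat D_{N_K}|\ge K\rho_{N_K}/2$ with probability at least $1/2$ for every $K$. This contradicts $\hat D_N=O_P(\rho_N)$. \qed

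\end{document}
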